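# The Price of Linearization in Automata Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Languages of infinite words and other structured inputs are often learned by encoding the inputs as finite words or trees and learning an automaton for the codes. Urbat and Schröder developed this into a general method for languages recognized by monad algebras. We ask how much a good choice of encoding can save. Our lower bounds are unconditional. For languages given by $n$-state automata, they hold for every partial surjective decoding map, computable or not, on terms over a signature of bounded arity with at most $2^{n^2}$ symbols.

For Büchi automata over alphabets of polynomial size, the best encoding leads to deterministic automata with $2^{\Theta(n^2)}$ states in the worst case, and with $2^{\Theta(n\log n)}$ states if the Büchi automata are deterministic. For deterministic Büchi automata over alphabets of exponential size, it leads to weighted automata with $2^{\Theta(n)}$ states over any field. In all three cases the classical lasso encoding is optimal up to the constant in the exponent. Over three letters we prove a lower bound of $2^{\Omega(\sqrt n)}$ for deterministic, nondeterministic and weighted automata alike. The same bound holds for encodings of trees as words. All lower bounds come from one splitting theorem: among sufficiently many independent regular languages with small automata, many can be controlled freely by a subterm while many others are controlled freely by its context.

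## 1 Introduction

In active automata learning, a learner reconstructs an unknown language from a teacher's answers to membership and equivalence queries. Angluin's $\mathsf L^*$ algorithm [2] does this in polynomial time for deterministic word automata. Similar algorithms exist for tree automata and for weighted automata over a field [7]. To handle other kinds of input, it is natural to reuse these algorithms through an encoding. For example, Farzan et al. [13] learn an $\omega$-regular language by writing an ultimately periodic word $uv^\omega$ as the finite *lasso* $u\diamond v$.

Urbat and Schröder [21] identified the general method behind this example. An *automata presentation* of a free monad algebra supplies a surjection $\mathsf{dec}$ from finite words or trees onto the inputs. A language $L$ is then learned through its *linearization*
$$\mathsf{lin}(L)=\mathsf{dec}^{-1}[L].$$
The cost depends on the size of an automaton for $\mathsf{lin}(L)$. With lassos, this can be exponential in the size of a Büchi automaton for $L$.

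The method leaves the presentation free, which raises two questions. Can a better presentation remove the blow-up? And can trees be presented efficiently as words, bringing them within reach of the generalized $\mathsf L^*$ algorithm of [21]? We answer both negatively, for a class of encodings that need not respect any algebraic structure.

Our first contribution is a *splitting theorem* (Theorem 4.2). Take $N$ languages of terms that are independent, meaning that all $2^N$ membership patterns occur. Suppose that each has a deterministic automaton with $q$ states. If $N$ exceeds a fixed polynomial in $m$, $\log q$ and the logarithm of the signature size, then $2m$ of the languages admit terms $t_\alpha$ and contexts $C_\beta$ such that
$$C_\beta[t_\alpha]\ \text{ has membership pattern }\ (\alpha,\beta)\qquad\text{for all }\alpha,\beta\in\{0,1\}^m.$$
This makes communication arguments available when nothing is known about the encoding.

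Our second contribution applies this theorem to Büchi and tree automata. Consider encodings by terms of bounded arity over at most $2^{n^2}$ symbols. For Büchi automata with $n$ states, we obtain the following worst-case numbers of states for $\mathsf{lin}(L)$.

| Büchi automaton for $L$ | Automaton for $\mathsf{lin}(L)$ | Input letters | Every encoding | Lassos |
|---|---|---|---|---|
| nondeterministic | deterministic | $n^{O(1)}$ | $2^{\Omega(n^2)}$ | $2^{O(n^2)}$ |
| deterministic | deterministic | $n^{O(1)}$ | $2^{\Omega(n\log n)}$ | $2^{O(n\log n)}$ |
| deterministic | weighted, any field | $2^{O(n)}$ | $2^{\Omega(n)}$ | $2^{O(n)}$ |

With three input letters, deterministic Büchi automata still force $2^{\Omega(\sqrt n)}$ states, even for nondeterministic or weighted automata. Deterministic $n$-state tree automata over a fixed signature force the same bound under every such encoding by words.

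These results concern decodings that return a single input, and automata that accept all of $\mathsf{lin}(L)$. They do not exclude efficient learners that work in some other way.

**Related work.** The lasso encoding and its $2^{O(n^2)}$ upper bound are due to Calbrix, Nivat and Podelski [11]; see also [14]. The succinctness of lasso-based acceptors, including weighted ones, is studied in [3, 4, 5]. Beimel et al. [7] use rank bounds to show that certain Boolean functions have no small weighted automata. The lower bounds in these works concern specified ways of writing down the input.

Lower bounds valid for every *order* of the input bits are classical in communication complexity and for decision diagrams [10, 17]. Our treatment of trees uses the gap between treewidth and pathwidth, as does Razgon [20]. An arbitrary encoding, however, need not assign positions to input bits at all. The splitting theorem overcomes this difficulty.

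Reductions between learning problems were developed by Pitt and Warmuth [18] and, with membership queries, by Angluin and Kharitonov [6]. Remark 3.4 compares these with our setting. Our proofs adapt a counting argument of Alon et al. [1] and use Pajor's lemma [16].

## 2 Preliminaries

We recall the automata used in the paper; see [12] for background. Logarithms are binary, and $[N]=\{1,\dots,N\}$.

**Terms and contexts.** For a finite signature $\Gamma$, let $T_\Gamma$ be the set of closed $\Gamma$-terms. A *context* $C$ is a term with exactly one hole $\square$, and $C[t]$ is the result of filling it with $t$. Words are terms over a signature of arity at most one. In that case subterms are prefixes and contexts are suffixes.

**Automata.** A *deterministic automaton* is a finite $\Gamma$-algebra with a set of accepting states. We also use nondeterministic automata and weighted automata over a field. A weighted automaton *accepts* $K\subseteq T_\Gamma$ if it computes the characteristic function of $K$. We identify an $\omega$-regular language over $\Sigma$ with its intersection with the set $\Sigma^{\mathsf{up}}$ of ultimately periodic words.

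**Hankel matrices.** The Hankel matrix of $K$ has a row for each term $t$ and a column for each context $C$. Its entry is $1$ if $C[t]\in K$ and $0$ otherwise. We use three standard facts.

**(H1)** The minimal deterministic automaton for $K$ has one state for each distinct row.

**(H2)** If a nondeterministic automaton with $s$ states accepts $K$, then $s$ all-one submatrices cover the $1$-entries. If a weighted automaton with $s$ states accepts $K$, then the rank is at most $s$. Either way there are at most $2^s$ distinct rows. In the weighted case, this holds because a row is determined by its entries in a basis of columns.

**(H3)** Suppose the Hankel matrix contains the matrix
$$D_m[\alpha,\beta]=\bigwedge_{j\in[m]}(\alpha_j\vee\beta_j),\qquad \alpha,\beta\in\{0,1\}^m.$$
Then every automaton of any of the three kinds for $K$ has at least $2^m$ states. Indeed, $D_m$ is a Kronecker power of a matrix of determinant $-1$, and no all-one submatrix contains two of the entries $(\alpha,\bar\alpha)$.

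**Shattering.** A set $V\subseteq\{0,1\}^D$ *shatters* $I\subseteq D$ if its projection to $I$ is all of $\{0,1\}^I$. Pajor's lemma [16] states that, for finite $D$, the set $V$ shatters at least $|V|$ subsets of $D$.

## 3 Encodings

**Definition 3.1 (Encoding).** An *encoding* of a set $X$ consists of a finite signature $\Gamma$ and a partial surjection $\mathsf{dec}\colon T_\Gamma\rightharpoonup X$. It is a *word encoding* if all arities are at most one. The *linearization* of $L\subseteq X$ is $\mathsf{lin}(L)=\mathsf{dec}^{-1}[L]$.

Linearization preserves binary unions and intersections. A membership query for $\mathsf{lin}(L)$ amounts to at most one membership query for $L$.

**Example 3.2.**

1. The *lasso encoding* of $\Sigma^{\mathsf{up}}$ sends $u\diamond v$ to $uv^\omega$ for $u\in\Sigma^*$ and $v\in\Sigma^+$. It is undefined on other words.
2. Consider a weak automata presentation in the sense of [21], over sets or sorted sets, given by finitely many operations and generators. Its map from the initial algebra onto the free monad algebra is an encoding. The generators become constants, and ill-sorted terms are left undefined, which costs at most a sink state. This includes the weak presentation of Wilke algebras in [21].

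Two observations explain why lower bounds for all encodings require a new argument. First, regularity is never an obstacle.

**Proposition 3.3.** *Let $L_1,L_2,\dots$ be subsets of a nonempty countable set $X$ that include all singletons. Some word encoding of $X$ makes every $\mathsf{lin}(L_i)$ regular.*

*Proof.* Call $w\in\{0,1\}^*$ *consistent* if it is the membership pattern of some element of $X$ in $L_1,\dots,L_{|w|}$. Choose one such element for each consistent word. Decode a word as the element chosen for its longest consistent prefix. Membership in $\mathsf{lin}(L_i)$ then depends only on the first $i$ letters. The singletons ensure surjectivity. ∎

This is a version of the familiar embedding of a countable Boolean algebra into a free one. In particular, a single word encoding linearizes all regular tree languages over a given signature.

**Remark 3.4.** Second, small automata exist if they only have to be correct on designated codes. Following the repetition idea of [18], write $uv^\omega$ as $u\diamond v\diamond\cdots\diamond v$ with $2n$ copies of $v$. A word automaton with $O(n^2)$ states can simulate a deterministic $n$-state Büchi automaton and look for an accepting state in the last $n$ copies. Its answers on words with unequal copies, however, are not supplied by a teacher for $L$. As in [6], it is the need to answer all membership queries that constrains an encoding.

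## 4 A Splitting Theorem

**Notation.** Let $K_1,\dots,K_N\subseteq T_\Gamma$ have characteristic functions $\chi_1,\dots,\chi_N$. They are *independent* if $(\chi_1,\dots,\chi_N)\colon T_\Gamma\to\{0,1\}^N$ is surjective. The linearizations of independent subsets of $X$ are independent under every encoding.

**Definition 4.1 (Split).** A *split* is a pair $(I,J)$ of disjoint subsets of $[N]$ for which there are terms $t_\alpha$ and contexts $C_\beta$, indexed by $\alpha\in\{0,1\}^I$ and $\beta\in\{0,1\}^J$, such that
$$\chi_i(C_\beta[t_\alpha])=\alpha_i\quad(i\in I),\qquad\chi_j(C_\beta[t_\alpha])=\beta_j\quad(j\in J).$$

Shrinking $I$ or $J$ preserves a split. For the application to trees we need to know where a split lies, so we group the indices into blocks.

**Theorem 4.2 (Splitting).** *For every $r\ge1$ there is a constant $c$ with the following property. Let $\Gamma$ have arity at most $r$. Let $K_1,\dots,K_N\subseteq T_\Gamma$ be independent languages, each accepted by a deterministic automaton with at most $q$ states. Partition $[N]$ into $B$ blocks of size $M$, and suppose that*
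$$M\ge c\,B^5\log^4(2Nq|\Gamma|).$$
*Then for all integers $\kappa,h\ge1$ with $B>r(\kappa+h)$ there is a split $(I,J)$ such that*

*(a) at least $h$ blocks meet both $I$ and $J$, or*

*(b) $I$ meets at least $\kappa$ blocks and $J$ meets at least $B-r(\kappa+h)$ blocks.*

*Proof sketch.* We define what it means for a subterm, or for its context, to control a set of blocks. The definitions ensure that the two kinds of control can be combined into a split.

For each membership pattern, choose a term realizing it and a lowest position whose subterm controls $\kappa$ blocks. A coloured shattering lemma extracts a large subfamily in which the context and the immediate subterms at that position can be exchanged freely. Each selected language then depends on just one bit from each part.

If many languages depend on two parts, we obtain (a). Otherwise almost every block is controlled by a single part. Each immediate subterm controls fewer than $\kappa$ blocks, so the context controls most of the rest, which gives (b). ∎

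The full proof is in the appendix.

**Corollary 4.3.** *For every $r$ there is $c'$ such that, for $\Gamma$ and $K_1,\dots,K_N$ as in Theorem 4.2, a split with $|I|=|J|=m$ exists whenever*
$$N\ge c'm^6\log^4(2Nq|\Gamma|).$$

*Proof.* Take $\kappa=h=m$, $B=(2r+1)m$ and $M=\lfloor N/B\rfloor$, discarding surplus languages. Both alternatives give $|I|,|J|\ge m$. ∎

The dependence on $q$ is polylogarithmic. By (H2), we can therefore apply the theorem to nondeterministic and weighted automata after determinizing them.

## 5 Linearizing Büchi and Tree Automata

**Assumptions 5.1.** Throughout this section, $r\ge1$ is fixed and $n$ is sufficiently large in terms of $r$. Encodings have arity at most $r$ and at most $2^{n^2}$ symbols. They may depend on $n$ and need not be computable.

We begin with deterministic automata for the linearization, which are what $\mathsf L^*$ learns.

**Theorem 5.2.** *Let $|\Sigma|=n^{21}$ and $m=\lfloor n/2\rfloor-1$. For every encoding of $\Sigma^{\mathsf{up}}$:*

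1. *some deterministic Büchi automaton with at most $n$ states accepts a language $L$ such that $\mathsf{lin}(L)$ needs at least $m^m$ deterministic states;*
2. *some nondeterministic Büchi automaton with at most $n$ states accepts a language $L$ such that $\mathsf{lin}(L)$ needs at least $2^{m^2}$ deterministic states.*

*Proof.* For each letter $a$ except one, let $L_a$ consist of the words containing $a$ infinitely often. These languages are independent and have deterministic Büchi automata with two states. If some $\mathsf{lin}(L_a)$ needs more than $2^{n^2}$ deterministic states, both claims hold.

Otherwise Corollary 4.3 gives a split with $|I|=|J|=m^2$, since it requires only $O(n^{20})$ languages. Name the letters of $I$ as $x_{jk}$, and name $2m$ letters of $J$ as $y_j,z_k$, for $j,k\in[m]$. Let $\beta(j,k)$ have ones exactly at $y_j$ and $z_k$.

The term $C_{\beta(j,k)}[t_\alpha]$ belongs to $\mathsf{lin}(L_{y_j})$, so it denotes a word. Among the letters of $I\cup J$, this word contains infinitely often exactly $y_j$, $z_k$ and the letters selected by $\alpha$.

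(1) Take states $s,u_1,\dots,u_m,v_1,\dots,v_m,f$, with $s$ initial and $f$ accepting, and transitions
$$s\xrightarrow{y_j}u_j\xrightarrow{x_{jk}}v_k\xrightarrow{z_k}f,\qquad v_k\xrightarrow{z_{k'}}s\quad(k'\ne k).$$
Every letter leads from $f$ to $s$, and all remaining transitions are self-loops.

Let $\alpha$ be the graph of a map $\varphi\colon[m]\to[m]$. On the word denoted by $C_{\beta(j,k)}[t_\alpha]$, the run eventually cycles through $s,u_j,v_{\varphi(j)}$. This cycle visits $f$ exactly when $\varphi(j)=k$. The $m^m$ maps therefore give distinct rows of the Hankel matrix of $\mathsf{lin}(L)$, and (H1) applies.

(2) Add self-loops on all letters at every state except $f$. The resulting automaton accepts a word exactly when, for some $j,k$, all of $y_j,x_{jk},z_k$ occur infinitely often. Thus $C_{\beta(j,k)}[t_\alpha]\in\mathsf{lin}(L)$ exactly when $\alpha$ selects $x_{jk}$. All $2^{m^2}$ choices of $\alpha$ give distinct rows. ∎

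Weighted and nondeterministic automata can be exponentially smaller than deterministic ones, but they do not remove the blow-up.

**Theorem 5.3.** *For every encoding of $\Sigma^{\mathsf{up}}$, some deterministic Büchi automaton with at most $n$ states accepts a language $L$ such that every nondeterministic automaton for $\mathsf{lin}(L)$, and every weighted automaton for it over any field, has at least*

1. *$2^{n-1}$ states, if $|\Sigma|=2^{5n}$;*
2. *$2^{\sqrt n/4}$ states, if $|\Sigma|=3$.*

*Proof sketch.* Find a split among languages asserting that a letter, or a short factor, occurs infinitely often. Pair the two sides of the split. A deterministic Büchi automaton can check in rotation that one member of each pair keeps occurring. This produces the matrix $D_m$. ∎

The next proposition shows that Theorems 5.2 and 5.3(1) are tight up to the constant in the exponent. Its first part is the construction of [11]. The second uses determinants to detect cycles, in the spirit of the rank bounds for connectivity in [8, 19].

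**Proposition 5.4.** *Let $L$ be accepted by an $n$-state Büchi automaton over any finite alphabet, and use the lasso encoding.*

1. *The language $\mathsf{lin}(L)$ has a deterministic automaton with $2^{O(n^2)}$ states, and with $2^{O(n\log n)}$ states if the Büchi automaton is deterministic.*
2. *In the deterministic case it has a weighted automaton with $2^{O(n)}$ states over every field.*

We turn to trees. Let $\Theta$ be the signature with a constant $e$, unary symbols $0$ and $1$, and a ternary symbol $f$.

**Theorem 5.5.** *For every word encoding of $T_\Theta$, some deterministic bottom-up tree automaton with at most $n$ states accepts a language $L$ such that every deterministic, nondeterministic or weighted automaton for $\mathsf{lin}(L)$ has at least $2^{\sqrt n/16}$ states.*

*Proof sketch.* Use the leaves of a complete binary tree as indices, and its subtrees at a fixed depth as blocks. Theorem 4.2 divides the blocks in a ratio close to $1:2$, unless many blocks meet both sides of the split. In either case many edge-disjoint paths join the two sides. A tree automaton evaluates one clause along each path while carrying only a constant number of data bits. ∎

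The theorem also separates the kinds of word automata from one another, whatever the encoding.

**Theorem 5.6.** *For every encoding of $\{0,1,\#\}^*$:*

1. *some nondeterministic automaton with at most $n$ states accepts a language whose linearization needs $2^{\Omega(\sqrt n)}$ weighted states over every field;*
2. *some weighted automaton over $\mathbb F_2$ with at most $n$ states accepts a language whose linearization needs $2^{\Omega(\sqrt n)}$ nondeterministic states, and as many weighted states over every field of characteristic other than $2$.*

**Remark 5.7.** Theorem 5.2 uses surjectivity only for periodic words of period at most $|\Sigma|$. It therefore also applies to encodings designed just for inputs up to that polynomial length. The other lower bounds use exponentially large inputs, and we make no corresponding claim for them.

## 6 Conclusions and Future Work

A learner that returns an automaton for $\mathsf{lin}(L)$ must take at least as many steps as that automaton has states. Within Assumptions 5.1, no choice of presentation makes this number polynomial in the size of a deterministic Büchi automaton. No presentation by words makes it polynomial in the size of a tree automaton. In the three settings of the introductory table, lassos already achieve the best possible order of the exponent.

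Three questions remain open. First, presentations over vector spaces or semilattices may decode a word to a linear combination or a set of inputs, and nominal presentations use infinite alphabets. Our theorem does not cover these. Second, for trees there is a gap between Theorem 5.5 and the doubly exponential bound obtained from Proposition 3.3 by listing automata in order of size. Third, it would be useful to know whether the weighted lower bound for Büchi automata persists for inputs of polynomial length.

## A Appendix: Omitted Proofs and Details

### Proof of Theorem 4.2

We need two combinatorial lemmas. The first finds a cube on which the label of each coordinate is determined by the bit at that coordinate. Its counting step follows [1].

**Lemma A.1.** *Partition $[N]$ into $B$ blocks of size $M$. Let $W\subseteq\{0,1\}^N$ have at least $2^{N-\delta}$ elements, and let $\lambda_i\colon W\to[Q]$ be maps for $i\in[N]$. Suppose $d\ge1$ is an integer with*
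$$M\ge6\delta+12B^2d\log(2NQ^2)\log(4Q).$$
*Then there are a set $D$ with exactly $d$ elements in each block and labels $l_i^0,l_i^1$ for $i\in D$ with the following property. For every $\alpha\in\{0,1\}^D$, some $x\in W$ satisfies*
$$x_i=\alpha_i\quad\text{and}\quad\lambda_i(x)=l_i^{\alpha_i}\qquad(i\in D).$$

*Proof.* A *frame* is a set of triples $(i,l_i^0,l_i^1)$ with distinct indices $i$. A subset of $W$ *realizes* the frame if it contains a witness $x$ as above for every assignment $\alpha$ to these indices. Put $R=2NQ^2$. There are at most $R^j$ frames with at most $j$ triples. Let $E=\lfloor Bd\log R\rfloor+1$, so that $2^E>R^{Bd}$ and $E\le2Bd\log R$.

We build a complete binary tree of depth $BE$ whose nodes carry subsets of $W$, starting with $W$ at the root. Each step will retain at least a fraction $1/(4Q)$ of the current set. By the hypothesis on $M$, every set then has at least $2^{N-M/6}$ elements.

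Consider a node carrying $V$, at a depth in the interval $[(b-1)E,bE)$. Some coordinate $i$ of block $b$ takes each value on at least a quarter of $V$. Otherwise subadditivity of entropy would give
$$\log|V|\le N-M+M\,H(1/4)<N-M/6,$$
where $H$ is the binary entropy function. For $\epsilon\in\{0,1\}$, let $l^\epsilon$ be a most frequent value of $\lambda_i$ among the $x\in V$ with $x_i=\epsilon$. Attach the triple $(i,l^0,l^1)$ to the node, and give its children the sets
$$\{x\in V: x_i=\epsilon,\ \lambda_i(x)=l^\epsilon\}.$$
Coordinate $i$ is constant on each child, so it is not chosen again below this node.

We show by downward induction on $b$ that each node at depth $bE$ realizes a frame with $d$ triples in each of the blocks $b+1,\dots,B$ and no others. For $b=B$, take the empty frame.

For the induction step, let $v$ have depth $(b-1)E$. Among its $2^E$ descendants at depth $bE$, a set $S$ of more than $R^d$ realize the same frame $P$ given by the induction hypothesis.

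For a node $u$ between $v$ and depth $bE$, let $\mathcal P(u)$ consist of the frames $P'$ such that

- every triple of $P'$ is attached to a node of the subtree at $u$ of depth less than $bE$, and
- the set at $u$ realizes $P\cup P'$.

For $u\in S$, this family contains the empty frame. If $u$ has children $u_0,u_1$, then $\mathcal P(u)$ contains $\mathcal P(u_0)\cup\mathcal P(u_1)$. It also contains each member of $\mathcal P(u_0)\cap\mathcal P(u_1)$ extended by the triple at $u$, and these extensions are new. Hence
$$|\mathcal P(u)|\ge|\mathcal P(u_0)|+|\mathcal P(u_1)|.$$
It follows that $|\mathcal P(v)|\ge|S|>R^d$. Some member of $\mathcal P(v)$ therefore has more than $d$ triples, all in block $b$. Keeping $d$ of them and adding $P$ completes the step. The case $b=0$ is the lemma. ∎

A *transversal* of a family of disjoint sets chooses one element from each set. The second lemma combines Pajor's lemma with a standard argument on unions of independent samples; cf. [9].

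**Lemma A.2.** *Let $\Delta\ge1$ be an integer, and let $V\subseteq\{0,1\}^D$ have at least $2^{|D|-\Delta}$ elements. Let $(D_b)$ be a family of at most $\Delta$ disjoint subsets of $D$, each of size at least $24\Delta$. Then $V$ shatters more than half of the transversals of $(D_b)$.*

*Proof.* By Pajor's lemma, a uniformly random $U\subseteq D$ is shattered with probability at least $2^{-\Delta}$. Put $\tau=\Delta+2$. Since $\tau\le|D_b|/4$, Hoeffding's inequality gives
$$\Pr\bigl[\,|U\cap D_b|<\tau\text{ for some }b\,\bigr]\le\Delta\exp(-3\Delta)\le2^{-\Delta-1}.$$

Condition on the sizes $|U\cap D_b|$. We obtain numbers $n_b\ge\tau$ such that the union of independent uniform $n_b$-subsets of the $D_b$ is shattered with probability at least $2^{-\Delta-1}$. Subsets of shattered sets are shattered, so this bound persists when the $n_b$ decrease.

The union of $\tau$ independent uniform transversals is distributed as a mixture of such unions with all sizes at most $\tau$. If it is shattered, so is each of the transversals. The fraction $p$ of shattered transversals thus satisfies $p^{\Delta+2}\ge2^{-\Delta-1}$, and $p>1/2$. ∎

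Now fix the data of Theorem 4.2 and a deterministic automaton for each $K_i$. Write $\rho_i(t)$ for the state of automaton $i$ on $t$. For a context $C$ and a state $p$ of that automaton, let $C\langle i,p\rangle\in\{0,1\}$ be its verdict when the hole is given state $p$. Thus
$$\chi_i(C[t])=C\langle i,\rho_i(t)\rangle.$$

**Definition A.3 (Control).** Let $C$ be a context, $t$ a term and $A$ a set of blocks.

1. The pair $(C,t)$ has *inner control* of $A$ if there are nonempty subsets $D_b$ of the blocks $b\in A$, and states $p_i^0,p_i^1$ with $C\langle i,p_i^\epsilon\rangle=\epsilon$ for $i\in\bigcup_bD_b$, such that the following holds. For every $J\subseteq[N]$ with $|J|\le B$, more than half of the transversals $I$ of $(D_b)$ admit, for each $\alpha\in\{0,1\}^I$, a term $t'$ with
$$\rho_i(t')=p_i^{\alpha_i}\quad(i\in I),\qquad\rho_j(t')=\rho_j(t)\quad(j\in J).$$

2. It has *outer control* of $A$ if there are nonempty subsets $D_b$ of the blocks $b\in A$ such that the following holds. For every set $P$ of at most $2B$ pairs $(i,p)$, more than half of the transversals $J$ of $(D_b)$ admit, for each $\beta\in\{0,1\}^J$, a context $C'$ with
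$$\chi_j(C'[t])=\beta_j\quad(j\in J),\qquad C'\langle i,p\rangle=C\langle i,p\rangle\quad((i,p)\in P).$$

**Lemma A.4.** *If $(C,t)$ has inner control of $A$ and outer control of $A'$, then there is a split $(I,J)$ in which $I$ meets every block of $A$ and $J$ meets every block of $A'$.*

*Proof.* Choose transversals $I$ and $J$ for the two definitions, uniformly and independently. With probability greater than $1/2$, the inner condition holds for $I$ with respect to $J$. With probability greater than $1/2$, the outer condition holds for $J$ with respect to
$$P=\{(i,p_i^\epsilon):i\in I,\ \epsilon\in\{0,1\}\}.$$
Fix a choice satisfying both, with witnesses $t_\alpha$ and $C_\beta$. For $i\in I$ and $j\in J$,
$$\chi_i(C_\beta[t_\alpha])=C_\beta\langle i,p_i^{\alpha_i}\rangle=C\langle i,p_i^{\alpha_i}\rangle=\alpha_i,$$
$$\chi_j(C_\beta[t_\alpha])=\chi_j(C_\beta[t])=\beta_j.$$
These equations also force $I\cap J=\emptyset$. ∎

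*Proof of Theorem 4.2.* Implicit constants depend only on $r$. Put $\ell=\log(2Nq|\Gamma|)$ and $Q'=2^{2^r}$, and define
$$\begin{aligned}
\Delta&=\lceil\log(r+1)+2B\log(2Nq+1)\rceil&&=O(B\ell),\\
d&=24(2r+1)\Delta&&=O(B\ell),\\
d'&=\lceil12B^2d\log(2NQ'^2)\log(4Q')\rceil&&=O(B^3\ell^2).
\end{aligned}$$
For a sufficiently large $c$, the hypothesis on $M$ implies
$$M\ge6\log(2|\Gamma|)+12B^2d'\log(2Nq^{2r})\log(4q^r).\tag{1}$$

**Step 1: Choosing positions.** For each $x\in\{0,1\}^N$, choose a term $w_x$ with membership pattern $x$. Call a position of $w_x$ *good* if the context and subterm at that position have inner control of a set of at least $\kappa$ blocks. If $w_x$ has a good position, choose one with no good position below it. Otherwise choose the root. In both cases no child of the chosen position is good.

There is a set $W$ of at least $2^N/(2|\Gamma|)$ patterns for which the same case applies and the chosen position carries the same symbol $a$. Let $u\le r$ be its arity. For $x\in W$, write
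$$w_x=C^x[a(t_1^x,\dots,t_u^x)].$$

**Step 2: Extracting a cube.** Apply Lemma A.1 to $W$ with the labels
$$\lambda_i(x)=(\rho_i(t_1^x),\dots,\rho_i(t_u^x)).$$
By (1), we obtain a set $D'$ with $d'$ indices per block, states $p_{i,j}^\epsilon$, and a witness $x(y)\in W$ for each $y\in\{0,1\}^{D'}$. They satisfy
$$x(y)_i=y_i,\qquad\rho_i\bigl(t_j^{x(y)}\bigr)=p_{i,j}^{y_i}\qquad(i\in D',\ j\in[u]).$$

Apply the lemma again, now to the whole cube $\{0,1\}^{D'}$ with $\delta=0$. The label of $y$ at $i$ is the Boolean function
$$(\epsilon_1,\dots,\epsilon_u)\mapsto C^{x(y)}\bigl\langle i,\ a(p_{i,1}^{\epsilon_1},\dots,p_{i,u}^{\epsilon_u})\bigr\rangle,$$
where $a$ is evaluated in automaton $i$. There are at most $Q'$ such labels. The choice of $d'$ yields a set $D\subseteq D'$ with $d$ indices per block.

For $\alpha\in\{0,1\}^D$, take its witness $y$, and write $C^\alpha,t_1^\alpha,\dots,t_u^\alpha$ for the parts of $w_{x(y)}$. For $i\in D$, combine the two labels at $i$ into one function $\gamma_i\colon\{0,1\}^{u+1}\to\{0,1\}$, whose argument number $0$ selects the label. For all $\alpha^0,\dots,\alpha^u\in\{0,1\}^D$ we then have
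$$\chi_i\bigl(C^{\alpha^0}[a(t_1^{\alpha^1},\dots,t_u^{\alpha^u})]\bigr)=\gamma_i(\alpha_i^0,\dots,\alpha_i^u).\tag{2}$$
Taking all the vectors equal shows that $\gamma_i(\epsilon,\dots,\epsilon)=\epsilon$.

If $\gamma_i$ depends on only one argument $j\in\{0,\dots,u\}$, it is therefore the projection onto that argument. We call $i$ *$j$-pure*. Otherwise $\gamma_i$ depends on some argument $j\ge1$ and on another argument. We fix such a $j$ and call $i$ *$j$-mixed*.

There are at most $2r+1$ kinds of index. Each block $b$ thus contains a set $D_b\subseteq D$ of at least $24\Delta$ indices of one kind. We assign that kind to the block.

**Step 3: Many mixed blocks.** Suppose that $h$ blocks are $j$-mixed for the same $j$. From the set $D_b$ of each, put one index into $I$ and a different one into $J$. We choose the bits in (2) separately for each index.

- For $i\in I$, fix all arguments except number $j$ so that the remaining function is nonconstant. Argument $j$ can then produce either output.
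- For $i\in J$, do the same with an argument $j'\ne j$ on which $\gamma_i$ depends. In particular, argument $j$ is fixed.
- For all other indices, set every argument to $0$.

The vector $\alpha^j$ now depends only on the outputs desired on $I$. All other vectors depend only on the outputs desired on $J$. Cutting the term in (2) at child $j$ shows that $(I,J)$ is a split, and (a) holds.

We may therefore assume that fewer than $rh$ blocks are mixed. Let $A_j$ be the set of $j$-pure blocks.

**Step 4: A typical vertex.** A *cell* is a subset of $\{0,1\}^D$ defined in one of two ways:

- fix $j\in[u]$ and prescribe $\rho_i(t_j^\alpha)$ for at most $B$ indices $i\in[N]$;
- prescribe $C^\alpha\langle i,p\rangle$ for at most $2B$ pairs $(i,p)$.

There are at most $(r+1)(2Nq+1)^{2B}\le2^\Delta$ cells. Those with fewer than $2^{|D|-\Delta}$ elements cannot cover the cube. Choose $\alpha^*$ outside all of them. Lemma A.2 then applies to every cell containing $\alpha^*$ and to every subfamily of $(D_b)$, since $B\le\Delta$.

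Put $t^*=a(t_1^{\alpha^*},\dots,t_u^{\alpha^*})$. The term $C^{\alpha^*}[t^*]$ is one of the terms $w_x$, cut at its chosen position.

We claim that the pair at child $j$ has inner control of $A_j$. By (2), its context gives verdict $\epsilon$ on the state $p_{i,j}^\epsilon$ whenever $i$ is $j$-pure. Given $J$ with $|J|\le B$, consider the cell of all $\alpha$ for which $t_j^\alpha$ and $t_j^{\alpha^*}$ reach the same states in the automata indexed by $J$. This cell shatters more than half of the transversals of $(D_b)_{b\in A_j}$, and its terms $t_j^\alpha$ are the required witnesses. This proves the claim. Since the child is not good, $|A_j|<\kappa$.

Similarly, $(C^{\alpha^*},t^*)$ has outer control of $A_0$. For $0$-pure $i$, equation (2) gives $\chi_i(C^\alpha[t^*])=\alpha_i$. Given $P$, apply Lemma A.2 to the cell on which $C^\alpha$ agrees with $C^{\alpha^*}$ at all pairs in $P$. Its contexts are the required witnesses.

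**Step 5: Conclusion.** Counting blocks gives
$$|A_0|\ge B-rh-r\kappa>0.$$
If the terms indexed by $W$ had no good position, every $C^\alpha$ would be the empty context. No $\gamma_i$ could then depend on argument $0$, contradicting $A_0\ne\emptyset$.

Hence the chosen position is good, and $(C^{\alpha^*},t^*)$ has inner control of at least $\kappa$ blocks. Lemma A.4 gives (b). ∎

### Proof of Theorem 5.3

(1) Put $m=n-1$, and take the $2^{5n}-1$ languages $L_a$ from the proof of Theorem 5.2. We may assume that each $\mathsf{lin}(L_a)$ has a nondeterministic or weighted automaton with fewer than $2^m$ states, since otherwise we are done. By (H1) and (H2), we can take $q=2^{2^m}$. Corollary 4.3 requires only $O(n^62^{4n})$ languages, so there is a split
$$I=\{a_1,\dots,a_m\},\qquad J=\{b_1,\dots,b_m\}.$$

Let $L=\bigcap_j(L_{a_j}\cup L_{b_j})$. A deterministic Büchi automaton for $L$ waits in state $j$ for $a_j$ or $b_j$ and then advances. After state $m$ it passes through an accepting state and starts again. It has $n$ states. Since linearization preserves unions and intersections, the Hankel matrix of $\mathsf{lin}(L)$ contains $D_m$. Now apply (H3).

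(2) Let $\Sigma=\{0,1,\#\}$, $m=\lfloor\sqrt{(n-1)/10}\rfloor$ and $k=5m$. For $z\in\{0,1\}^k$, let $L_z$ consist of the words containing the factor $\#z$ infinitely often. The words $(\#z_1\cdots\#z_j\#)^\omega$, for $j\ge0$, show that these $2^{5m}$ languages are independent.

Every language $\bigcap_{j\in[m]}(L_{z_j}\cup L_{z'_j})$, and in particular every $L_z$, has a deterministic Büchi automaton with at most $2mk+1\le n$ states. Its phase $j$ has a waiting state and a state for each proper prefix of $z_j$ or $z'_j$. The letter $\#$ leads to the empty prefix of the current phase, and a mismatch leads to its waiting state. A completed factor leads to the waiting state of the next phase. The last phase ends in an accepting copy of the first waiting state.

As in (1), we may assume $q=2^{2^m}$. Since $\log|\Gamma|\le n^2=O(m^4)$, Corollary 4.3 requires only $O(m^62^{4m})$ languages. Pairing the two sides of the resulting split again produces $D_m$. Finally, $m\ge\sqrt n/4$ for large $n$. ∎

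### Proof of Proposition 5.4

(1) While reading $u$, record the set of reachable states. While reading $v$, also record for each pair of states whether $v$ labels a path between them, and whether it labels such a path through an accepting state. These data determine acceptance of $uv^\omega$. Including a check of the input format, this needs $O(2^n3^{n^2})$ states. In the deterministic case it needs $O(n(2n)^n)$.

(2) Let $Q$ be the state set, linearly ordered. For an input $u\diamond v$, let $p$ be the state reached on $u$. Let $\varphi\colon Q\to Q$ be the map induced by $v$, and let $P_v$ be its zero-one matrix. For $S\subseteq Q$, put
$$a_S(v)=\det(\mathrm{Id}-P_v[S,S])=\sum_{T\subseteq S}(-1)^{|T|}\det P_v[T,T].$$
If $S$ contains no cycle of $\varphi$, then $P_v[S,S]$ is nilpotent and $a_S(v)=1$. Otherwise the indicator row vector of a cycle is fixed by $P_v[S,S]$, and $a_S(v)=0$.

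By the Cauchy–Binet formula, the block-diagonal matrix of all minors of $P_v$ is multiplicative in $v$. It has dimension $2^n$, so $a_S$ has a weighted automaton with at most $4^n$ states.

For $\emptyset\ne Z\subseteq R\subseteq Q$, let $b_{Z,R}$ be the characteristic function of the well-formed lassos satisfying the following conditions:

- $p\in R$, and $\varphi$ maps each of $R$ and $Q\setminus R$ into itself;
- $\varphi[Z]=Z$;
- the run on $v$ from some state of $Z$ visits an accepting state.

A deterministic automaton with $2^{O(n)}$ states computes $b_{Z,R}$ by tracking the images of $Z$, $R$ and $Q\setminus R$.

The first condition makes $R$ a union of connected components of the graph of $\varphi$ that contains $p$. The second makes $Z$ a union of cycles. If in addition $a_{R\setminus\{\min Z\}}(v)=1$, then every cycle in $R$ passes through $\min Z$. In that case $R$ is exactly the component of $p$, and $Z$ is its cycle. The characteristic function of $\mathsf{lin}(L)$ is therefore
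$$\sum_{\emptyset\ne Z\subseteq R\subseteq Q}b_{Z,R}(u\diamond v)\;a_{R\setminus\{\min Z\}}(v).$$
Sums and pointwise products of weighted automata add and multiply their numbers of states, respectively. The total is $2^{O(n)}$. ∎

### Proof of Theorem 5.5

Put $h=\lfloor\sqrt{(n-1)/230}\rfloor$ and $k=23h$. We view the binary words of length at most $k$ as the vertices of a complete binary tree, the *address tree*.

**Independent languages.** For an address $y=y_1\cdots y_j$, define its tag to be $\langle y\rangle=y_j(\cdots y_1(e)\cdots)\in T_\Theta$. For a leaf $z$ and a prefix $y$ of $z$, define $g_z^y\colon T_\Theta\to\{0,1\}$ as follows.

- $g_z^z(t)=1$ exactly when $t=e$.
- If $y\epsilon$ is a prefix of $z$, where $\epsilon$ is a bit, then $g_z^y(t)=1$ exactly when $t=f(\langle y\rangle,t_0,t_1)$ and $g_z^{y\epsilon}(t_\epsilon)=1$.

Let $L_z$ be the language defined by $g_z^y$ for the empty word $y$. These $2^k$ languages are independent: take a complete, correctly tagged tree and put $e$ or $0(e)$ at each leaf address.

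**Small tree automata.** Let $(z_j,z'_j)$ be at most $h$ pairs of leaves whose connecting paths are edge-disjoint. We claim that
$$L=\bigcap_j(L_{z_j}\cup L_{z'_j})$$
has a deterministic tree automaton with at most $10hk+1\le n$ states. This includes each $L_z$, by taking the single pair $(z,z)$.

For an address $y$, at most one pair has exactly one leaf below $y$, by edge-disjointness. Define the *$y$-summary* of a tree $t$ to consist of two bits:

- the conjunction of $g_{z_j}^y(t)\vee g_{z'_j}^y(t)$ over all pairs lying entirely below $y$;
- the value $g_z^y(t)$ at the leaf $z$ below $y$ whose partner is not below $y$, or $0$ if there is none.

The $y$-summary of $f(\langle y\rangle,t_0,t_1)$ is determined by the $y0$-summary of $t_0$ and the $y1$-summary of $t_1$.

Let $Y$ be the set of proper prefixes of the chosen leaves, so that $|Y|\le2hk$. For each $y\in Y$, use one state for the tag $\langle y\rangle$ and four states for trees $f(\langle y\rangle,t_0,t_1)$, recording their $y$-summary. Send all other trees to a sink.

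These states determine every summary needed for a transition. At a leaf address, the summary depends only on whether the tree is $e$. At an inner address outside $Y$, it is constant. At an address $y\in Y$, either it is recorded or all the values $g_z^y$ vanish. Acceptance is the first bit of the summary at the root. This proves the claim.

**Finding a split.** We may assume that each $\mathsf{lin}(L_z)$ has an automaton of one of the three kinds with fewer than $2^h$ states. Thus we can take $q=2^{2^h}$.

Group the leaves by their prefix of length $3h$. This gives $B=2^{3h}$ blocks of size $M=2^{20h}$. Theorem 4.2 requires a block size of only $O(2^{19h})$. Apply it with $r=1$ and $\kappa=\lfloor B/3\rfloor$ to obtain a split $(I,J)$.

We show that the address tree has $h$ edge-disjoint paths from $I$ to $J$. In case (a), choose one path inside each of $h$ blocks.

In case (b), suppose that there are no such paths. By Menger's theorem, some vertex set $S$ contains $I$, avoids $J$ and has fewer than $h$ boundary edges. Let $\nu$ be the number of vertices of $S$ at depth $3h$. The subtree of a block lies wholly inside or wholly outside $S$ unless it contains a boundary edge. Hence $\nu\ge\kappa-h$ and $B-\nu\ge B-\kappa-2h$, which give
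$$|\nu-B/3|\le2h+1.\tag{3}$$

We now use a standard isoperimetric argument for binary trees. The number $\nu/B$ is a sum of at most $h$ signed powers of two. There is a term $1$ if the root lies in $S$, and a term $\pm2^{-j}$ for each boundary edge whose lower endpoint has depth $j\le3h$. By cancelling or combining equal powers, we may assume that the powers are distinct.

For some $j\in\{0,\dots,h\}$, neither $2^{-2j-1}$ nor $2^{-2j-2}$ occurs. The distance from $4^j\nu/B$ to the nearest integer is then less than $1/4$. The distance from $4^j/3$ to the nearest integer is $1/3$. By (3), however, these two numbers differ by at most
$$4^h(2h+1)/8^h\le1/12$$
for $h\ge8$. This is a contradiction.

Take the endpoints of the $h$ paths as the pairs $(z_j,z'_j)$. They are distinct because each leaf has only one incident edge. The corresponding language $L$ has a tree automaton with at most $n$ states, and the Hankel matrix of $\mathsf{lin}(L)$ contains $D_h$. By (H3), at least $2^h$ states are needed, and $h\ge\sqrt n/16$ for large $n$. ∎

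### Proof of Theorem 5.6

For $z\in\{0,1\}^{5m}$, let $L_z$ be the set of finite words containing $\#z$. These languages are independent, and each intersection $L_z\cap L_{z'}$ has a deterministic automaton with $O(m)$ states. A union of $m$ such intersections thus has a nondeterministic automaton with $O(m^2)$ states. Their symmetric difference has a weighted automaton of that size over $\mathbb F_2$. Choose $m=\Theta(\sqrt n)$ so that these sizes are at most $n$.

In each part, we are done unless every $\mathsf{lin}(L_z)$ has an automaton of the kind in question with fewer than $2^m$ states. In that case Corollary 4.3 gives a split of size $m$, exactly as in Theorem 5.3(2). Pair its two sides and form the $m$ intersections.

(1) Their union yields the matrix $\bigvee_j(\alpha_j\wedge\beta_j)$. This is the all-one matrix minus a copy of $D_m$ with permuted rows and columns. Its rank is at least $2^m-1$ over every field.

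(2) Their symmetric difference yields the zero-one matrix $G$ of inner products modulo $2$. The all-one matrix minus $2G$ is a Hadamard matrix of order $2^m$, which is invertible in characteristic other than $2$. Hence $G$ has rank at least $2^m-1$ over those fields.

Moreover, $G$ has $2^{m-1}(2^m-1)$ ones, and each all-one submatrix has at most $2^m$ entries by Lindsey's lemma [15]. At least $(2^m-1)/2$ such submatrices are needed to cover the ones. All claims now follow from (H2). ∎
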